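\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\IC}{\mathbb C}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Least squares on unresolved grids]{Near-Optimal Least Squares on Unresolved Grids:\\ A Computational Threshold at Two Rayleigh Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a grid finer than the Rayleigh length, band-excluded algorithms search for the best least squares fit to $N$ samples by $s$ sinusoids that are at least $\Delta$ Rayleigh lengths apart. This fit is the maximum likelihood estimate in white Gaussian noise. It is also the projection needed in model-based compressive sensing. We show that its computational complexity has a sharp threshold at $\Delta=2$.

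For $\Delta>2$, a deterministic algorithm based on hierarchical local optimization reaches, in polynomial time, a residual within a factor $1+o(1)$ of the global minimum. The data are arbitrary. Nothing is assumed about the noise, the dynamic range or the grid spacing, and neither $s$ nor $\Delta$ is relaxed. At $\Delta=2$ the algorithm runs in quasi-polynomial time. A version for compressive measurements is also given.

For every $0<\Delta<2$ and every fixed $a$, no polynomial-time algorithm reaches even the factor $2^{N^a}$ unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\maketitle

\section{Introduction}

Fitting a few sinusoids to a finite record is the basic computation of spectral estimation. It reappears in radar, array imaging and compressive sensing (CS).

Let $b\in\IC^N$ hold the samples taken at times $t=0,\dots,N-1$, and let
\[
a(\omega)=N^{-1/2}\big(e^{-2\pi i\omega t/N}\big)_{t=0}^{N-1},\qquad \omega\in\mathbb R/N\IZ .
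\]
With this scaling the Rayleigh length (RL) is $1$. We write $|\omega-\omega'|$ for the distance on the circle $\mathbb R/N\IZ$. An \emph{object} is a finite sum of atoms $x=\sum_jx_j\delta_{\omega_j}$ with complex amplitudes, and its signal is
\[
Ax=\sum_jx_j\,a(\omega_j).
\]
The frequencies lie on the grid $\IZ/F$, where the integer $F$ is the refinement factor. The value $F=\infty$ stands for the whole circle.

When $F=1$ the vectors $a(\omega)$ are orthonormal, and thresholding finds the best $s$-term fit. A small gridding error needs a large $F$, however, and then neighboring vectors are almost parallel. Fannjiang and Liao \cite{FL} proposed two remedies. Band exclusion keeps the selected frequencies apart. Local optimization lowers the residual by moving one frequency at a time. Both are aimed at the problem
\begin{equation}\label{opt}
\opt(b)=\inf_{x\in\cX}\|b-Ax\|,
\end{equation}
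where $\|\cdot\|$ is the Euclidean norm and $\cX=\cX(s,\Delta,F)$ is the set of objects with at most $s$ atoms, all on the grid and pairwise at least $\Delta$ apart.

A minimizer of (\ref{opt}) is the maximum likelihood estimate of a separated spectrum in white Gaussian noise. It is also the projection on which the spectral CS of Duarte and Baraniuk \cite{DB} is built. The problem is not convex, and the usual recovery guarantees apply only when $b$ is already close to $A\cX$. Davenport, Needell and Wakin \cite{DNW} singled out the computation of near-optimal projections as the main open problem of CS with coherent dictionaries, with the oversampled Fourier dictionary as their chief example.

We determine for which separations (\ref{opt}) can be approximated efficiently. Say that an algorithm \emph{achieves the factor} $\Gamma$ if, given $b,s,F$ and a number of digits $L$, it returns $\hat x\in\cX$ with
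\begin{equation}\label{factor}
\|b-A\hat x\|\le \Gamma\opt(b)+2^{-L}\|b\| .
\end{equation}
The last term accounts for the finite precision of the output. The entries of $b$ have rational real and imaginary parts, $F$ is written in binary, and polynomial time means polynomial in $L$ and the input length. We prove the following.
\begin{itemize}
\item If $\Delta>2$, the factor $1+O\big(\exp(-(\log N)^{1/3})\big)$ is achieved in polynomial time.
\item If $\Delta=2$, the factor $1+N^{-a}$ is achieved in quasi-polynomial time for every fixed $a$.
\item If $0<\Delta<2$, the factor $2^{N^a}$ is not achieved in polynomial time for any fixed $a$, unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

Two obstacles stand in the way of the first statement. The amplitudes can be exponentially larger than the residual, so they cannot be discretized in advance. Also, the coherence of two atoms decays only like the inverse of their distance, so distant parts of the spectrum cannot be fitted independently. We handle the first by searching for a correction to the current estimate, measured in a norm adapted to that estimate. We handle the second by optimizing on a binary tree of frequency bands, where each band affects the others through only $O((\log\log N)^2)$ numbers at any fixed accuracy.

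Section \ref{sec:cells} constructs the Band-Adapted Cells and the adapted norm. Section \ref{sec:hlo} presents Hierarchical Local Optimization (HLO). Section \ref{sec:bhp} embeds HLO in an iteration, the Band-excluded Hierarchical Pursuit (BHP), and proves its performance guarantee. Section \ref{sec:hard} proves hardness below two RLs. Earlier work is compared in Section \ref{sec:comp}, and Section \ref{sec:concl} lists what remains open.

Throughout, $\Delta$ is a fixed rational number, $s\ge1$ and $N\ge\max(16,2\Delta)$. In Sections \ref{sec:cells}--\ref{sec:bhp}, $C$ denotes an absolute constant that may change from line to line.

\section{Band-Adapted Cells (BAC)}\label{sec:cells}

We begin with the two-sided large sieve inequality.

\begin{proposition}[Selberg; see \cite{Va,Mo,AB}]\label{sieve}
If the points $\omega_j$ are pairwise at least $\Delta$ apart, then for every $m\ge1$
\[
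\Big(m+1-\frac N\Delta\Big)\sum_j|x_j|^2\le\sum_{t=0}^{m-1}\Big|\sum_jx_je^{-2\pi i\omega_jt/N}\Big|^2\le\Big(m-1+\frac N\Delta\Big)\sum_j|x_j|^2 .
\]
\end{proposition}

These constants come from Selberg's majorant of the interval $[0,m-1]$ and his minorant of $[-1,m]$. The minorant is continuous, hence nonpositive at both endpoints.

Let $\Delta\ge1$ and fix a current estimate $x\in\cX$. Choose $n=2^D$ with $2N\le n<4N$ and mark the points $jN/n$ on the circle. If a mark is closer than $1/32$ to an atom of $x$, move it away until the distance is $1/32$. The marks cut the circle into $n$ arcs, closed on the left and open on the right, which we call \emph{cells}. Their lengths lie between $1/8$ and $3/4$. Hence a cell contains at most one atom of any member of $\cX$.

For an object $h$, let $h_c$ be its restriction to the cell $c$ and $h_I$ its restriction to a set $I$ of cells. Define
\[
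\|h\|_*^2=\sum_c\|Ah_c\|^2 .
\]
We call $h$ \emph{two-atomic} if it has at most two atoms in each cell. The difference of two members of $\cX$ is two-atomic. For a function $f$ we put $\|f\|_c=\sup_c|f|+\sup_c|f'|$.

\begin{lemma}\label{local}
If $g=u\delta_\alpha+v\delta_\beta$ with $\alpha,\beta$ in one cell $c$, then
\begin{equation}\label{two}
|u+v|+(|u|+|v|)\,|\alpha-\beta|\le C_1\|Ag\|,\qquad \Big|\int f\,dg\Big|\le C_1\|f\|_c\,\|Ag\|,
\end{equation}
where $C_1$ is an absolute constant. Every two-atomic $h$ satisfies
\begin{equation}\label{upper}
\|Ah\|\le C\|h\|_* .
\end{equation}
\end{lemma}

\begin{proof}
With $z=\alpha-\beta$, the squared distance from $a(\beta)$ to the line through $a(\alpha)$ is
\[
1-|\langle a(\alpha),a(\beta)\rangle|^2=\frac2{N^2}\sum_{t,t'}\sin^2\frac{\pi z(t-t')}N\ge\frac{z^2}{C}.
\]
Hence $|vz|\le C\|Ag\|$, and by symmetry $|uz|\le C\|Ag\|$. Since $\|a(\alpha)-a(\beta)\|\le2\pi|z|$, we also have $|u+v|\le\|Ag\|+2\pi|vz|$. This proves the first part of (\ref{two}). The second follows from $\int f\,dg=(u+v)f(\alpha)+v(f(\beta)-f(\alpha))$.

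For a unit vector $w$, let $f(\omega)=\langle a(\omega),w\rangle$. Parseval's identity gives $\int_0^N|f^{(j)}|^2\le(2\pi)^{2j}$. The Sobolev inequality on each cell then gives $\sum_c\|f\|_c^2\le C$. By (\ref{two}) and Cauchy--Schwarz, $|\langle Ah,w\rangle|=|\int f\,dh|\le C\|h\|_*$.
\end{proof}

The converse of (\ref{upper}) is the only place where the algorithm needs two RLs.

\begin{lemma}\label{secant}
Let $\Delta\ge2$. Every $y\in\cX$ satisfies
\begin{equation}\label{lower}
\|y-x\|_*\le K\|A(y-x)\|,\qquad
K=\begin{cases}C\Delta^2/(\Delta-2)^2,&\Delta>2,\\ CN^2,&\Delta=2.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Write $y=\sum_jy_j\delta_{\beta_j}$, $x=\sum_lx_l\delta_{\alpha_l}$ and $h=y-x$. Put $d_j=\min(1,\dist(\beta_j,\supp x))$ and
\[
m=\Big\lfloor\frac N4+\frac N{2\Delta}\Big\rfloor,\qquad T=N-2m+1,\qquad\sigma^2=\frac{m+1-N/\Delta}N .
\]
If $\Delta>2$, both $\sigma^2$ and $T/N$ are at least $(\Delta-2)/(4\Delta)$. If $\Delta=2$, both are at least $1/(2N)$. We first show that
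\begin{equation}\label{match}
\Big(\sum_j|y_j|^2d_j^2\Big)^{1/2}\le\frac{CN}{T\sigma^2}\,\|Ah\| .
\end{equation}

Let $V$ have as columns $v_j$ the first $m$ entries of the vectors $a(\beta_j)$. Define $W$ in the same way from the $a(\alpha_l)$. By Proposition \ref{sieve}, both matrices have full column rank and singular values in $[\sigma,1]$. Put $z_j=e^{-2\pi i\beta_j/N}$ and $w_l=e^{-2\pi i\alpha_l/N}$. For $0\le p\le T$, the Hankel matrix
\[
E_p=V\diag(y_jz_j^p)V^{\mathsf T}-W\diag(x_lw_l^p)W^{\mathsf T}
\]
has entries $N^{-1/2}(Ah)_{t+t'+p}$. Its Frobenius norm is therefore at most $\|Ah\|$.

Let $P=(W^\dagger V)^{\mathsf T}$ and $P'=V^\dagger W$, where $\dagger$ denotes the pseudo-inverse. The entries of $V^\dagger E_p(W^\dagger)^{\mathsf T}$ are
\[
R^{(p)}_{jl}=y_jz_j^pP_{jl}-P'_{jl}x_lw_l^p .
\]
Thus $R^{(p)}_{jl}-w_l^pR^{(0)}_{jl}=y_jP_{jl}(z_j^p-w_l^p)$, and
\[
\sum_{j,l}|y_j|^2|P_{jl}|^2|z_j^p-w_l^p|^2\le4\sigma^{-4}\|Ah\|^2 .
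\]
The average of $|z_j^p-w_l^p|^2$ over $1\le p\le T$ is at least $C^{-1}\min(1,T|\beta_j-\alpha_l|/N)^2$, which is at least $C^{-1}(Td_j/N)^2$. Hence
\begin{equation}\label{m1}
\sum_j|y_j|^2d_j^2\,\|W^\dagger v_j\|^2\le C\,(N/T)^2\sigma^{-4}\|Ah\|^2 .
\end{equation}
Next let $\Pi=I-WW^\dagger$. Then $V^\dagger E_0\Pi^{\mathsf T}=\diag(y_j)(\Pi V)^{\mathsf T}$, so
\begin{equation}\label{m2}
\sum_j|y_j|^2\|\Pi v_j\|^2\le\sigma^{-2}\|Ah\|^2 .
\end{equation}
Since $\|W\|\le1$, we have $\|W^\dagger v_j\|^2+\|\Pi v_j\|^2\ge\|v_j\|^2=m/N\ge1/8$. Now (\ref{m1}) and (\ref{m2}) give (\ref{match}).

Define an object $g$ cell by cell. If $c$ contains atoms $\beta_j$ and $\alpha_l$, put $g_c=y_j(\delta_{\beta_j}-\delta_{\alpha_l})$; here $d_j=|\beta_j-\alpha_l|$. If $c$ contains $\beta_j$ but no atom of $x$, put $g_c=y_j\delta_{\beta_j}$; here $d_j\ge1/32$. Otherwise put $g_c=0$. Then $\|g\|_*^2\le C\sum_j|y_j|^2d_j^2$. The object $h-g$ is supported on $\supp x$. Proposition \ref{sieve} with $m=N$, followed by (\ref{upper}), gives
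\[
\|h-g\|_*\le\sqrt2\,\|A(h-g)\|\le\sqrt2\,\|Ah\|+C\|g\|_* .
\]
Together with (\ref{match}) this proves (\ref{lower}).
\end{proof}

A ball of the norm $\|\cdot\|_*$ can be discretized cell by cell, at a cost that does not depend on the amplitudes of $x$. Some care is needed to preserve the separation exactly.

\begin{lemma}\label{lists}
Let $\Delta\ge1$, $\rho>0$ and $0<\xi<1$. One can construct lists $\mathcal L_c$, of size polynomial in $N/\xi$, each consisting of $0$ and of single atoms in $c$, with the following property. For every $y\in\cX$ with $\|y-x\|_*\le\rho$ there is $\tilde y\in\cX$ such that $\tilde y_c\in\mathcal L_c$ for all $c$ and $\|\tilde y-y\|_*\le\xi\rho$.
\end{lemma}

\begin{proof}
Let $\xi'$ be a small power of two. For a cell $c$ write $x_c=u\delta_\alpha$, taking $u=0$ and any $\alpha\in c$ if $x$ has no atom there. Let $l_c$ be the least power of two that is at least $\min(1,C_1\rho/|u|)$. If $y_c=v\delta_\beta$, then (\ref{two}) gives
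\begin{equation}\label{box}
|v-u|\le C_1\rho,\qquad|\beta-\alpha|\le l_c,\qquad|v|\,l_c\le3C_1\rho .
\end{equation}

Cut $c$ into half-open arcs of length $\xi'l_c$, the last one possibly shorter. Retain the $O(1/\xi')$ arcs that come within $l_c$ of $\alpha$. Let $\Omega_0$ contain the first grid point, if there is one, of each retained arc of each cell. Put $\Delta'=\lceil\Delta F\rceil/F$, or $\Delta'=\Delta$ if $F=\infty$, and
\[
\Omega=\Omega_0+\{0,\Delta',\dots,N\Delta'\}.
\]
The list $\mathcal L_c$ consists of $0$ and all $v\delta_\beta$ with $\beta\in\Omega\cap c$, $v\in u+\xi'\rho(\IZ+i\IZ)$ and $|v-u|\le(C_1+1)\rho$.

Let $\beta_1<\dots<\beta_{s'}$ be the frequencies of $y$, extended by $\beta_{j+s'}=\beta_j+N$. They are grid points, so $\beta_{j+1}-\beta_j\ge\Delta'$. Let $\beta_j^0\le\beta_j$ be the point of $\Omega_0$ in the arc that contains $\beta_j$, and set
\[
\tilde\beta_j=\max_{k\ge0}\big(\beta^0_{j-k}+k\Delta'\big).
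\]
Since $s'\Delta'\le N$, the maximum is attained at some $k<s'$. Thus $\tilde\beta_j\in\Omega$. By construction
\[
\beta_j^0\le\tilde\beta_j\le\beta_j,\qquad\tilde\beta_{j+1}\ge\tilde\beta_j+\Delta',\qquad\tilde\beta_{j+s'}=\tilde\beta_j+N .
\]
Move each atom of $y$ to $\tilde\beta_j$ and round its amplitude. The result $\tilde y$ lies in $\cX$, and no atom has left its cell. By (\ref{box}), $\|A(\tilde y_c-y_c)\|\le C\xi'\rho$ for every $c$. It remains to take $\xi'$ of order $\xi/(C\sqrt n)$.
\end{proof}

\section{Hierarchical Local Optimization (HLO)}\label{sec:hlo}

Let $x\in\cX$ and a residual vector $r$ be given. Replacing $x$ by $x+h$ changes the squared residual by
\[
q(h)=\|r-Ah\|^2-\|r\|^2=\|Ah\|^2-2\operatorname{Re}\langle Ah,r\rangle .
\]
We want to minimize $q(y-x)$ over the members $y$ of $\cX$ with $\|y-x\|_*\le\rho$, up to an error $\ep\rho^2$. Let $\theta=2^{-\kappa}$ be the largest power of two not exceeding $\ep^2/(C_2D^3)$, where $C_2$ is a large absolute constant. Then $\kappa=O(\log(\ep^{-1}\log N))$.

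Choose one of the $n$ cells as the \emph{origin}. For $0\le\ell\le D$, cut the circle, starting at the origin, into \emph{blocks of level $\ell$} made of $2^\ell$ consecutive cells. For a block $I$ of level $\ell<D$ we make three definitions.

\emph{Margin.} The depth of a cell of $I$ is the number of cells between it and the nearer end of $I$. If $\ell\ge\kappa$, the margin of $I$ consists of its cells of depth less than $\theta2^\ell$. If $\ell<\kappa$, the margin is empty. Let $Z$ be the union of the margins of all these blocks.

\emph{Runs.} The cells of $I$ outside its margin are grouped into runs. A cell of depth less than $16$ is a run by itself. In each half of $I$, the cells with depth in $[2^j,2^{j+1})$, $j\ge4$, are cut into $16$ equal runs. So $I$ has $O(\kappa)$ runs. A run $J$ with $|J|>1$ cells is at distance at least $2|J|$ from the complement of $I$.

\emph{Moments.} For a run $J$ with midpoint $\omega_J$, put
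\[
\phi_{\nu,k}(\omega)=e^{-2\pi i\nu\omega}\Big(\frac{\omega-\omega_J}{|J|}\Big)^k,\qquad
M_{J,\nu,k}(g)=|J|^{-1/2}\int_J\phi_{\nu,k}\,dg,\qquad\nu\in\{0,1\},\ k\ge0 .
\]
The moments of $g$ on $I$ are the $O(\kappa^2)$ numbers $M_{J,\nu,k}(g)$ with $J$ a run of $I$ and $k<3\kappa$. We have $|\omega-\omega_J|\le|J|/2$ on $J$. So for two-atomic $g$, (\ref{two}) and Cauchy--Schwarz give
\begin{equation}\label{mom}
|M_{J,\nu,k}(g)|\le C(k+1)2^{-k}\|g_J\|_* .
\end{equation}

Apart from its margin, a block acts on the rest of the spectrum essentially through its moments.

\begin{lemma}\label{far}
Let $I\ne I'$ be blocks of level $\ell$ whose indices have cyclic distance $j\ge1$. Let $g$ and $w$ be two-atomic objects supported in $I$ and $I'$, respectively. Suppose that $\|g\|_*\le E$ and that all moments of $g$ on $I$ have modulus at most $\theta^3E$. Let $g^\circ$ be the part of $g$ outside the margin of $I$. Then
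\[
|\langle Ag^\circ,Aw\rangle|\le\frac{C\theta}{j}\,E\,\|w\|_* .
\]
\end{lemma}

\begin{proof}
Summing the geometric series gives
\[
\langle a(\omega),a(\omega')\rangle=\big(1-e^{-2\pi i\omega}e^{2\pi i\omega'}\big)\chi(\omega-\omega'),\qquad\chi(z)=\frac1{N(1-e^{-2\pi iz/N})} .
\]
Fix a run $J$ of $I$ and a point $\omega'\in I'$, and let $R=|\omega'-\omega_J|$.

Suppose first that $R\ge2|J|$. On the complex disc $|\omega-\omega_J|\le|J|$, the point $\omega-\omega'$ stays at distance at least $R/2$ from $N\IZ$, and its imaginary part is at most $N/4$ in modulus. Hence $\chi(\omega-\omega')$ and $\chi'(\omega-\omega')$ are analytic and bounded by $C/R$ on this disc. If $R<2|J|$, then $|J|=1$. In that case $N^{-1}\sum_te^{-2\pi i(\omega-\omega')t/N}$ and its derivative are entire and bounded by $C$ on the disc. In both cases Cauchy's estimates give, for $\omega\in J$,
\[
\langle a(\omega),a(\omega')\rangle=\sum_{\nu,k}\gamma_{\nu,k}(\omega')\,\phi_{\nu,k}(\omega),\qquad|\gamma_{\nu,k}(\omega')|+|\gamma_{\nu,k}'(\omega')|\le\frac C{1+R}.
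\]

Every cell of $J$ has depth at least $\theta2^\ell-1$, and at least $j-1$ whole blocks lie between $I$ and $I'$ in either direction. Hence $1+R\ge\theta j2^\ell/8$. The hypothesis for $k<3\kappa$ and (\ref{mom}) for $k\ge3\kappa$ give
\[
\sum_{\nu,k}|M_{J,\nu,k}(g)|\le C\kappa\theta^3E .
\]
Let $f(\omega')=\langle Ag^\circ,a(\omega')\rangle$. Summing over the $O(\kappa)$ runs and using $|J|\le2^\ell$, we obtain for every cell $c$ of $I'$
\[
\|f\|_c\le\frac{C\kappa^2\theta^3E\,2^{\ell/2}}{\theta j2^\ell}\le\frac{C\theta E}{j\,2^{\ell/2}} .
\]
By (\ref{two}), $|\langle Ag^\circ,Aw\rangle|\le C\sum_{c\in I'}\|f\|_c\|Aw_c\|$. Cauchy--Schwarz over the $2^\ell$ cells of $I'$ finishes the proof.
\end{proof}

We now describe the search. Take the lists of Lemma \ref{lists} with $\xi=\ep\rho/(C_2(\rho+\|r\|))$. Put $\mu=\theta\rho^2/n$. Give each $y_c\in\mathcal L_c$ a positive integer weight $e_c$ such that
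\begin{equation}\label{weight}
\|A(y_c-x_c)\|^2\le\mu e_c\le\|A(y_c-x_c)\|^2+2\mu .
\end{equation}
A \emph{piece} on a block $I$ is an object $y_I=\sum_{c\in I}y_c$ with $y_c\in\mathcal L_c$, $y_I\in\cX$ and $\mu\sum_{c\in I}e_c\le5\rho^2$. At levels below $D$, its \emph{signature} records:
\begin{enumerate}
\item[(a)] the number of its atoms and the positions of the first and the last one;
\item[(b)] the integers $e_I=\sum_{c\in I}e_c$ and $e_I'=\sum_{c\in I\cap Z}e_c$;
\item[(c)] the real and imaginary parts of the moments of $y_I-x_I$ on $I$, rounded down to multiples of $\theta^3\sqrt{\mu e_I}$.
\end{enumerate}

\bigskip
\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
\textbf{Algorithm 1.}\quad Hierarchical Local Optimization (HLO)\\ \hline
Input: $x\in\cX$, $r$, $\rho$, $\ep$.\\
Initialization: build the cells, the lists and the weights.\\
Iteration: for each of the $n$ origins, and for $\ell=0,\dots,D$,\\
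\quad 1) on every block of level $\ell$, generate all pieces (if $\ell=0$), or all pieces that are sums of pieces kept on its two halves (if $\ell>0$);\\
\quad 2) if $\ell<D$, keep one generated piece $y_I$ for each block and signature, chosen to minimize $q(y_I-x_I)$ to within $\mu$.\\
Output: among the pieces generated at level $D$, over all origins, a piece $x'$ that minimizes $q(x'-x)$ to within $\mu$.\\ \hline
\end{tabular}
\end{center}
\bigskip

\begin{proposition}\label{hlo}
Let $\Delta\ge1$ and $0<\ep<1/2$. The output of HLO lies in $\cX$ and satisfies
\[
q(x'-x)\le q(y-x)+\ep\rho^2\qquad\text{for all } y\in\cX \text{ with } \|y-x\|_*\le\rho .
\]
The running time is $\exp(C\log^3(\ep^{-1}\log N))$ times a polynomial in $1+\|r\|/\rho$ and the input length.
\end{proposition}

\begin{proof}
By (\ref{mom}) and (\ref{weight}), each of the $O(\kappa^2)$ entries in (c) takes $O(\theta^{-3})$ values. So (c) takes $e^{O(\kappa^3)}$ values. Parts (a) and (b) take a number of values polynomial in $N/(\xi\theta)$. This bounds the number of pieces kept, and hence the running time.

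Fix $y$, and let $\tilde y$ be given by Lemma \ref{lists}. Then $\|\tilde y-x\|_*\le2\rho$, and by (\ref{upper})
\begin{equation}\label{round}
q(\tilde y-x)\le q(y-x)+C\xi\rho(\rho+\|r\|)\le q(y-x)+\ep\rho^2/2 .
\end{equation}
A given cell belongs to $Z$ for at most a fraction $2\theta D$ of the origins. We may therefore fix an origin for which $\|(\tilde y-x)_Z\|_*^2\le8\theta D\rho^2$. By (\ref{weight}), the weights of $\tilde y$ then satisfy
\begin{equation}\label{budget}
\mu\sum_ce_c\le5\rho^2,\qquad\mu\sum_{c\in Z}e_c\le10\,\theta D\rho^2 .
\end{equation}

We construct objects $y^0=\tilde y,\ y^1,\dots,y^D$ with three properties: $y^\ell\in\cX$, its weights satisfy (\ref{budget}), and its restriction to every block of level $\ell$ is a generated piece. These hold for $\ell=0$. To obtain $y^{\ell+1}$, replace the piece of $y^\ell$ on each block of level $\ell$ by the kept piece with the same signature. By (a), the number of atoms is unchanged. Each gap between cyclically consecutive atoms either lies within one new piece or is unchanged. Hence $y^{\ell+1}\in\cX$. By (b), both sums in (\ref{budget}) are unchanged. The restriction of $y^{\ell+1}$ to a block of level $\ell+1$ is therefore a piece. It is a sum of two kept pieces, so it is generated.

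We now bound the cost of one such replacement. Let $h=y^\ell-x$, $h'=y^{\ell+1}-x$ and $g=h'-h=y^{\ell+1}-y^\ell$. All three are two-atomic. With sums over the blocks of level $\ell$,
\[
q(h)=\sum_Iq(h_I)+B(h,h),\qquad B(g,w)=\sum_{I\ne I'}\langle Ag_I,Aw_{I'}\rangle .
\]
Step 2) gives $q(h'_I)\le q(h_I)+\mu$. Since $B(h',h')-B(h,h)=B(g,h')+\overline{B(g,h)}$,
\begin{equation}\label{swap}
q(h')-q(h)\le\theta\rho^2+|B(g,h)|+|B(g,h')| .
\end{equation}
Let $w$ be $h$ or $h'$, so that $\|w\|_*^2\le5\rho^2$. Split $g=g^\circ+g^\partial$, where $g^\partial$ is the part in the margins of the blocks of level $\ell$. These margins lie in $Z$, so (\ref{budget}) gives $\|g^\partial\|_*\le C\sqrt{\theta D}\,\rho$. By (\ref{upper}),
\[
|B(g^\partial,w)|\le|\langle Ag^\partial,Aw\rangle|+\sum_I|\langle Ag_I^\partial,Aw_I\rangle|\le C\|g^\partial\|_*\|w\|_*\le C\sqrt{\theta D}\,\rho^2 .
\]
By (b) and (c), each $g_I$ satisfies the hypotheses of Lemma \ref{far} with $E_I=2\sqrt{\mu e_I}$. Moreover $\sum_IE_I^2\le20\rho^2$. The symmetric matrix with off-diagonal entries $1/j(I,I')$ and zero diagonal has row sums at most $CD$, hence norm at most $CD$. Therefore
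\[
|B(g^\circ,w)|\le C\theta\sum_{I\ne I'}\frac{E_I\|w_{I'}\|_*}{j(I,I')}\le C\theta D\rho^2 .
\]

Summing (\ref{swap}) over the $D$ levels gives
\[
q(y^D-x)\le q(\tilde y-x)+C\sqrt{\theta D^3}\,\rho^2 .
\]
The object $y^D$ is generated at level $D$, so $q(x'-x)\le q(y^D-x)+\mu$. For $C_2$ large, these two errors add up to at most $\ep\rho^2/2$. The claim now follows from (\ref{round}).
\end{proof}

\section{Band-excluded Hierarchical Pursuit (BHP)}\label{sec:bhp}

We apply HLO repeatedly, with radii tied to the current residual. It costs little to allow compressive measurements at the same time. Let $\Phi$ be a matrix with $N$ columns and complex rational entries such that
\begin{equation}\label{rip}
(1-\delta)\|Ah\|^2\le\|\Phi Ah\|^2\le(1+\delta)\|Ah\|^2\qquad\text{for all }h\in\cX-\cX,
\end{equation}
where $0\le\delta<1/3$. Problem (\ref{opt}) is the case $\Phi=I$, $\delta=0$. Below, $K\ge1$ is the constant of Lemma \ref{secant}.

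\bigskip
\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
\textbf{Algorithm 2.}\quad Band-excluded Hierarchical Pursuit (BHP)\\ \hline
Input: $b,\Phi,\delta,s,F,L$ and $0<\tau\le\ep\le1/10$.\\
Initialization: $x=0$.\\
Iteration:\\
\quad 1) $r=b-\Phi Ax$. If $\|r\|\le2^{-L}\|b\|$, quit.\\
\quad 2) For every power of two $\rho$ between $\sqrt\tau\,\|r\|/2$ and $6K\|r\|$, run HLO with input $x$, $\Phi^*r/(1+\delta)$, $\rho$, $\ep/(8K^2)$.\\
\quad 3) Let $x'$ be the output with the smallest $\|b-\Phi Ax'\|$.\\
\quad 4) If $\|b-\Phi Ax'\|^2>(1-\tau/2)\|r\|^2$, quit. Otherwise set $x=x'$.\\
Output: $\hat x=x$.\\ \hline
\end{tabular}
\end{center}
\bigskip

The next theorem is our main result.

\begin{theorem}\label{main}
Let $\Delta\ge2$, $\Phi=I$ and $\delta=0$, and let $b\in\IC^N$ be arbitrary. The output $\hat x$ of BHP lies in $\cX$. Either $\|b-A\hat x\|\le2^{-L}\|b\|$, or
\begin{equation}\label{stable}
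(1-\tau)\|b-A\hat x\|^2\le\|b-Ay\|^2+\ep\|A(y-\hat x)\|^2\qquad\text{for all }y\in\cX .
\end{equation}
In particular, BHP achieves the factor $1+5\ep$ in (\ref{factor}). Its running time is
\begin{equation}\label{time}
\exp\big(C\log^3(K\ep^{-1}\log N)\big)
\end{equation}
times a polynomial of absolute degree in $L$, $1/\tau$ and the input length.
\end{theorem}

For fixed $\Delta>2$ the constant $K$ is fixed, and (\ref{time}) is polynomial in $N$ as long as $\ep^{-1}=O(\exp((\log N)^{1/3}))$. For $\Delta\ge2$ and $\ep^{-1}$ polynomial in $N$, it is $\exp(O(\log^3N))$. These are the first two claims of the Introduction.

\begin{theorem}\label{cs}
Let $\Delta\ge2$, assume (\ref{rip}), and suppose that $\eta=\tau+(2\delta+\ep)/(1-\delta)<1$. For arbitrary data $b$, BHP returns $\hat x\in\cX$ with
\[
\|b-\Phi A\hat x\|\le\frac{1+\eta}{1-\eta}\,\inf_{y\in\cX}\|b-\Phi Ay\|+2^{-L}\|b\|
\]
within the time stated in Theorem \ref{main}. The factor tends to $(1+\delta)/(1-3\delta)$ as $\ep\to0$.
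\end{theorem}

\begin{proof}[Proof of Theorems \ref{main} and \ref{cs}]
Suppose that BHP quits at step 4) with $x=\hat x$. We claim that for every $y\in\cX$, with $h=y-x$,
\begin{equation}\label{gen}
(1-\tau)\|r\|^2\le\|b-\Phi Ay\|^2+(2\delta+\ep)\|Ah\|^2 .
\end{equation}
If $\|\Phi Ah\|>2\|r\|$, then $\|b-\Phi Ay\|>\|r\|$ and (\ref{gen}) is clear. Otherwise (\ref{rip}) gives $\|Ah\|\le3\|r\|$, and Lemma \ref{secant} gives $\|h\|_*\le3K\|r\|$. Let $\rho$ be the least radius in step 2) with $\rho\ge\|h\|_*$. Then
\[
\rho^2\le4K^2\|Ah\|^2+\tau\|r\|^2 .
\]

Let $q$ be the function of Section \ref{sec:hlo} for the vector $\Phi^*r/(1+\delta)$. For $g\in\cX-x$ we have
\[
\|r\|^2+(1+\delta)q(g)=\|r\|^2-2\operatorname{Re}\langle\Phi Ag,r\rangle+(1+\delta)\|Ag\|^2 .
\]
By (\ref{rip}), this quantity lies between $\|r-\Phi Ag\|^2$ and $\|r-\Phi Ag\|^2+2\delta\|Ag\|^2$. Proposition \ref{hlo} at radius $\rho$ therefore yields
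\begin{align*}
\|b-\Phi Ax'\|^2&\le\|b-\Phi Ay\|^2+2\delta\|Ah\|^2+(1+\delta)\frac{\ep\rho^2}{8K^2}\\
&\le\|b-\Phi Ay\|^2+(2\delta+\ep)\|Ah\|^2+\frac\tau4\|r\|^2 .
\end{align*}
The left side exceeds $(1-\tau/2)\|r\|^2$. This proves (\ref{gen}), and (\ref{stable}) is its case $\Phi=I$, $\delta=0$.

Put $R=\|r\|$ and $R_y=\|b-\Phi Ay\|$. By (\ref{rip}), $\|Ah\|^2\le(R+R_y)^2/(1-\delta)$. So (\ref{gen}) gives $R^2-R_y^2\le\eta(R+R_y)^2$, that is,
\[
R\le\frac{1+\eta}{1-\eta}\,R_y .
\]
When $\delta=0$ we have $\eta\le2\ep$, and the factor is at most $1+5\ep$.

It remains to bound the time. Every completed iteration multiplies $\|r\|^2$ by at most $1-\tau/2$, so there are $O(L/\tau)$ iterations. The vectors $a(0),\dots,a(N-1)$ are orthonormal and belong to $A\cX$. Hence (\ref{rip}) gives $\|\Phi\|^2\le(1+\delta)N$, and $\|\Phi^*r\|/\rho=O(\sqrt{N/\tau})$ in every call of HLO. Proposition \ref{hlo} now gives (\ref{time}).

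The numbers involved have polynomial length. Indeed, $\rho$, $\xi'$ and $l_c$ are powers of two with polynomially bounded exponents. So the amplitudes are dyadic rationals, and the frequencies are dyadic rationals divided by $F$ or by the denominator of $\Delta$. The values of $q$, the norms and the moments are explicit expressions in exponentials. Each is needed only to polynomially many bits, because of the tolerances in Algorithm 1, the slack in the choice of $E_I$, and the unused term $\tau\|r\|^2/4$ above.
\end{proof}

\begin{remark}\label{rem:stat}
Inequality (\ref{stable}) says more than the factor $1+5\ep$, because $\tau$ can be any inverse power of $N$ at polynomial cost. If $b=Ax^\natural+\mathbf e$ with $x^\natural\in\cX$, then (\ref{stable}) with $y=x^\natural$ reads
\[
(1-\ep)\|A(\hat x-x^\natural)\|^2\le2\operatorname{Re}\langle\mathbf e,A(\hat x-x^\natural)\rangle+\tau\|b-A\hat x\|^2 .
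\]
Up to $1-\ep$ and the last term, this is the inequality from which risk bounds for the exact least squares estimator are derived. It holds at every noise level.
\end{remark}

\begin{remark}
If the minimizer $x^*$ of (\ref{opt}) is well determined, BHP finds it. Suppose that $\|b-Ay\|^2\ge\opt(b)^2+2\ep\|A(y-x^*)\|^2$ for all $y\in\cX$. Then (\ref{stable}) gives $\|A(\hat x-x^*)\|^2\le(\tau/\ep)\|b-A\hat x\|^2$.
\end{remark}

If one only wants to capture nearly as much energy as the best fit, one RL is enough.

\begin{corollary}\label{head}
Let $\Delta>1$ and $0<\ep<1$ be fixed. In polynomial time one can find $x'\in\cX$ with
\[
\|b\|^2-\|b-Ax'\|^2\ge(1-\ep)\big(\|b\|^2-\opt(b)^2\big).
\]
\end{corollary}

\begin{proof}
Take $x=0$ and $r=b$. Proposition \ref{sieve} gives $\|y\|_*\le K_0\|Ay\|$ on $\cX$, with $K_0=(1-1/\Delta)^{-1/2}$. In particular a minimizer $x^*$ exists. Since $Ax^*$ is an orthogonal projection of $b$, we have $G:=\|b\|^2-\opt(b)^2=\|Ax^*\|^2$. The best single integer frequency shows that $G\ge\|b\|^2/N$. Run HLO with accuracy $\ep/(4K_0^2)$ for all powers of two $\rho$ between $\|b\|/\sqrt N$ and $2K_0\|b\|$, and keep the best output. One of these radii lies between $K_0\sqrt G$ and $2K_0\sqrt G$. For it, Proposition \ref{hlo} gives $\|b-Ax'\|^2\le\opt(b)^2+\ep G$.
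\end{proof}

\section{Hardness below two Rayleigh lengths}\label{sec:hard}

We now show that the restriction $\Delta\ge2$ in Theorem \ref{main} cannot be weakened.

\begin{theorem}\label{hard}
Fix a rational $0<\Delta<2$ and an integer $a\ge1$. If a polynomial-time algorithm achieves the factor $2^{N^a}$ in (\ref{factor}), then $\mathrm P=\mathrm{NP}$. This holds for $F=\infty$, and also when a finite $F$ is part of the input.
\end{theorem}

The hard data consist of a linear trend and slightly fewer than $N/2$ strong sinusoids, whose frequencies we call \emph{pins}. A good fit must place an atom next to every pin. Band exclusion then limits where the other atoms can go, and they can absorb the trend only by solving a subset sum problem. The pins have average spacing close to $2$, so there is room for them when $\Delta<2$.

\begin{proof}
In this proof constants may depend on $\Delta$.

\emph{Step 1: a spread-out subset sum problem.} Take an instance of the NP-complete problem \textsc{Subset Sum}, with nonnegative integers $w_1,\dots,w_n$ and target $w>0$. We may assume that two of the $w_i$ are zero. If a solution exists, there is then one of even cardinality $k\ge2$. Put
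\[
Q=2\Big(w+\sum_iw_i\Big),\qquad u_i=i+\frac{w_i}Q\in\Big[i,i+\frac12\Big].
\]
The instance is solvable if and only if the following question has a positive answer for some even $k\in[2,n]$ and some integer $j\in[0,n^2]$:
\begin{equation}\label{ss}
\text{is there a set $S$ of $k$ indices with }\sum_{i\in S}u_i=u:=j+\frac wQ\,?
\end{equation}
So it suffices to decide (\ref{ss}). If its answer is negative, every such sum differs from $u$ by at least $1/Q$.

\emph{Step 2: the pins.} Define the constants
\[
\lambda=\tfrac14\min(\Delta,2-\Delta),\qquad g=\Delta+\lambda<2,\qquad c_0=\min(g/4,\,1-g/2).
\]
Let $N$ be odd, of polynomial size, with $N\ge\log Q$ and $N\ge Cn^2$ for a large $C$. Define $P$ and $s$ by
\[
N=2P+k+1,\qquad s=P+k .
\]
The function $\psi(\omega)=\cot(\pi\omega/N)$ decreases on $(0,N)$. Fix an integer $\psi_0\ge\cot(\pi c_0)+1$, put $\iota=1/(4n^2)$, and define $\alpha_i\in(0,N)$ by
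\[
\psi(\alpha_i)=\psi_0+\iota u_i .
\]
The ratios $\alpha_i/N$ lie in a fixed compact subinterval of $(0,c_0)$, where $|\psi'|$ is of order $1/N$. So the distances between the $\alpha_i$ are at least a constant multiple of $N/n^2$. Let $\zeta$ be a small constant multiple of $\iota/(nQ)$, such that $6\zeta<\lambda$ and
\begin{equation}\label{flat}
|\psi(\omega)-\psi(\alpha_i)|\le\frac{\iota}{2nQ}\qquad\text{when }|\omega-\alpha_i|\le4\zeta .
\end{equation}
Choose rationals $\beta_i$ with $|\beta_i-\alpha_i|\le\zeta$.

Place pins at $\pm g/2$, at $c_0N$, and at $\beta_i\pm(\Delta+2\zeta)$ for each $i$. Call the gap around $\beta_i$ a \emph{hole}. The other intervals into which these pins cut $[g/2,c_0N]$ are long. Subdivide each of them by further pins into equal gaps of length between $g$ and $2\Delta-\lambda$. So far we have used at most $c_0N/g+2\le N/4+2\le P$ pins.

The \emph{free arc} $(c_0N,N-g/2)$ has length at least $g(N-1)/2\ge g(P+1)$. Add equally spaced pins in it until there are exactly $P$ pins $\pi_1,\dots,\pi_P$. All gaps are then at least $g$. On the free arc, which contains $N/2$, we have $\psi\le\psi_0-1$.

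\emph{Step 3: the data.} Relabel the sample times as $|t|\le(N-1)/2$. This multiplies each $a(\omega)$ by a unimodular factor and does not change $A\cX$. Let $\mathcal T$ be the $N$-dimensional real space of real-valued functions
\[
f(\omega)=\sum_{|t|\le(N-1)/2}f_te^{-2\pi i\omega t/N}.
\]
A vector $v$ is determined by the functional $v[f]=\sqrt N\sum_tf_tv_t$ on $\mathcal T$. We have
\begin{equation}\label{dual}
(Ax)[f]=\int f\,dx,\qquad|v[f]|\le\sqrt N\,\|v\|\,\|f\|_\infty .
\end{equation}

Write $S_\alpha(\omega)=\sin(\pi(\omega-\alpha)/N)$. A product of $N-1$ such factors belongs to $\mathcal T$, and $|S_\alpha(\omega)|\ge2|\omega-\alpha|/N$. Put
\[
W=\prod_{l=1}^PS_{\pi_l},\qquad\gamma=k\psi_0+\iota u,\qquad\mathcal E(f)=\gamma f(0)+\frac N\pi f'(0).
\]
For $f=\prod_{j=1}^kS_{\omega_j}$ with all $\omega_j\in(0,N)$, logarithmic differentiation gives
\begin{equation}\label{test}
\mathcal E(f)=f(0)\Big(\gamma-\sum_{j=1}^k\psi(\omega_j)\Big).
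\end{equation}
Since $W(0)\ne0$, we can define a vector $b_0$ by $b_0[f]=\mathcal E(f/W^2)$. Its entries are an affine function of $t$, and the functional is real on $\mathcal T$. The data are
\[
b=b_0+\Lambda\sum_{l=1}^Pa(\pi_l),
\]
with $\Lambda$ large. Below, $H$ denotes a bound of the form $N^{CN}$ that may change from line to line but does not depend on $\Lambda$. We have $\|b_0\|\le H$ and $1/\zeta\le H$. We take $\Lambda$ so large that $H/\Lambda\le\zeta/2$ for each of the finitely many such bounds.

\emph{Step 4: a positive answer gives $\opt(b)\le H/\Lambda$.} Let $S$ solve (\ref{ss}), and put $G=W^2\prod_{i\in S}S_{\alpha_i}$. Then $b_0[G]=0$ by (\ref{test}). Consider the $N-1$ real functionals $f(\alpha_i)$ for $i\in S$, $f(\pi_l)$ and $f'(\pi_l)$. A nonzero member of $\mathcal T$ has at most $N-1$ zeros, counted with multiplicity. So the common kernel of these functionals is the line spanned by $G$. It follows that
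\[
b_0=\sum_{i\in S}v_i\,a(\alpha_i)+\sum_l\big(v_l'\,a(\pi_l)+v_l''\,a'(\pi_l)\big)
\]
with \emph{real} coefficients.

These coefficients have modulus at most $H$. To see this, apply the identity to $G$ with one factor $S_\alpha$ replaced by $S_{\alpha+N/2}$. The choice $\alpha=\alpha_i$ isolates $v_i$, and the choice $\alpha=\pi_l$ isolates $v_l''$. Replacing both factors $S_{\pi_l}$ then determines $v_l'$. In each case the coefficient sought is multiplied by a number of modulus at least $1/H$.

Now let
\[
x=\sum_{i\in S}v_i\delta_{\alpha_i}+\sum_l(\Lambda+v_l')\,\delta_{\pi_l+v_l''/\Lambda}.
\]
Taylor's formula gives $\|b-Ax\|\le H/\Lambda$. The object $x$ has at most $s$ atoms. Each pin has moved by at most $\zeta/2$, so the atoms are at least $\Delta+\zeta/2$ apart. If $F$ is finite and $F\ge\Lambda^2$, rounding the frequencies to the grid keeps them $\Delta$ apart and changes $Ax$ by at most $H/\Lambda$.

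\emph{Step 5: a negative answer gives $\opt(b)\ge1/H$.} Let $x\in\cX$ with $\|b-Ax\|\le1$, and put $p=\prod_{\omega\in\supp x}S_\omega$. For a pin $\pi_l$, the product $pW/S_{\pi_l}$ has at most $N-2$ factors. Complete it to a product $f$ of $N-1$ factors with copies of $S_{\pi_l+N/2}$. Then $f$ vanishes on $\supp x$ and at all other pins, so
\[
(b-Ax)[f]=b_0[f]+\Lambda f(\pi_l).
\]
By (\ref{dual}), $|p(\pi_l)|\le H/\Lambda$. All atoms of $x$ but one are at least $\Delta/2$ away from $\pi_l$. Hence $x$ has an atom $\tilde\pi_l$ with $|\tilde\pi_l-\pi_l|\le H/\Lambda\le\zeta$.

At most $k$ atoms remain, and each is at least $\Delta-\zeta$ away from every pin. None can lie in a gap of length at most $2\Delta-\lambda$. So each lies in the free arc or in a hole. An atom in the $i$-th hole is within $4\zeta$ of $\alpha_i$, and a hole contains at most one of them. Add copies of the point $N/2$ to obtain exactly $k$ points $\omega_1,\dots,\omega_k$, and let $f=\prod_jS_{\omega_j}$. All these points are at least $g/2$ away from $0$, so $|f(0)|\ge1/H$.

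If all $\omega_j$ lie in holes, the negative answer and (\ref{flat}) give $|\gamma-\sum_j\psi(\omega_j)|\ge\iota/(2Q)$. If one of them lies in the free arc, then
\[
\sum_j\psi(\omega_j)\le k\psi_0-1+\iota n(n+1)\le\gamma-\tfrac12 .
\]
In both cases (\ref{test}) gives $|\mathcal E(f)|\ge1/H$.

Let $\widetilde W=\prod_lS_{\tilde\pi_l}$, with each $\tilde\pi_l$ represented by a real number next to $\pi_l$. Then $\|\widetilde W-W\|_\infty\le H/\Lambda$. The function $W\widetilde Wf$ belongs to $\mathcal T$ and vanishes at the pins and on $\supp x$. By (\ref{dual}),
\[
\sqrt N\,\|b-Ax\|\ge\big|b_0[W\widetilde Wf]\big|\ge\big|b_0[W^2f]\big|-\frac H\Lambda=|\mathcal E(f)|-\frac H\Lambda .
\]
Thus $\|b-Ax\|\ge1/H$ once $\Lambda\ge N^{C'N}$ with $C'$ large.

\emph{Step 6: the decision.} Take $\Lambda=2^{N^a}N^{C'N}$ with $C'$ large, and $F=\infty$ or $F=\Lambda^2$. Round $b$ to a rational vector within distance $1/\Lambda$, and choose $L$ with $2^{-L}\|b\|\le1/\Lambda$. All this takes polynomial time. An algorithm achieving the factor $2^{N^a}$ returns a residual of at most $HN^{-C'N}$ if the answer to (\ref{ss}) is positive. It returns a residual of at least $1/H$ otherwise. Evaluating the residual therefore decides (\ref{ss}).
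\end{proof}

\begin{remark}
For $1<\Delta<2$, Corollary \ref{head} and Theorem \ref{hard} separate the two usual notions of approximate projection \cite{GN,HIS}. The captured energy can be approximated within any factor $1-\ep$, while the residual cannot be approximated within $2^{N^a}$.
\end{remark}

\section{Comparison with earlier results}\label{sec:comp}

The guarantee of Fannjiang and Liao \cite{FL} places each recovered frequency in the coherence band of a true one. It requires a condition that couples the sparsity, the dynamic range and the noise. Later results for MUSIC \cite{LF,FLi}, the matrix pencil method \cite{Mo} and sliding OMP \cite{HHWZ} are much sharper. They too concern data that are noiseless, or whose noise is small compared with the weakest amplitude. Total variation minimization is stable under general noise \cite{CF}, but its output need not have $s$ separated atoms. None of these results brings the residual within a factor near one of the global minimum.

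Moitra \cite{Mo} showed that two RLs is the threshold for stable \emph{identification} of the frequencies. Below it, two different separated objects can have almost the same signal. This does not imply Theorem \ref{hard}, because for fitting either object would be a good answer. Our results show that the computational threshold for fitting lies at the same place.

Near-optimal fits were known for dictionaries of small mutual coherence \cite{GMS}. Exact projection onto separated supports was known in an orthonormal basis, by dynamic programming \cite{FMN}. For coherent dictionaries, the recovery theorems in \cite{Bl,DNW,GN} assume access to an exact or near-optimal projection. For the oversampled Fourier dictionary, \cite{GNT} justifies $\ell^1$ minimization as such a projection when the input is exactly sparse and well separated. Theorem \ref{main} and Corollary \ref{head} give, for arbitrary input, the two inequalities that define a near-optimal projection in \cite{GN}. The constants are arbitrarily close to one and the support is not enlarged. The comparison is with separated supports, and the residual bound carries the term $2^{-L}\|b\|$. Nothing is claimed for unrestricted supports. To our knowledge, this is the first approximation scheme for (\ref{opt}) on an unresolved grid.

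Theorem \ref{cs} may be read as a polynomial-time realization of the iterations in \cite{DB,Bl}, and its majorization step follows \cite{Bl}. For fixed $\delta$ and finite $F$, a Gaussian matrix with $O(s\log(NF))$ rows satisfies (\ref{rip}) with high probability; see \cite[Lemma 1.1]{DNW}.

Sparse Fourier algorithms tolerate adversarial noise and use far fewer samples, but they lose a constant factor in the error. The algorithm of Price and Song \cite{PS} needs a separation that grows logarithmically with $s$. Without separation, the recent algorithms in \cite{CCSW} either take time exponential in $s$ or output more than $s$ terms.

Several ingredients of our proofs have known origins. Lemma \ref{secant} belongs to the family of Ingham inequalities with divided differences \cite{BKL}; see also \cite{Di}. We included a proof to obtain the form needed here and to cover $\Delta=2$. Dynamic programming on a shifted hierarchical partition is the method of Arora \cite{Ar}. Averaging over dyadic grids to discard boundary layers is due, for singular integrals, to Nazarov, Treil and Volberg \cite{NTV}. Summarizing a block by moments is the idea of the fast multipole method \cite{GR}. Encoding a subset sum in one linear condition on an annihilating polynomial is modeled on the hardness proof of Guruswami and Vardy for Reed--Solomon decoding \cite{GV}. There the admissible positions are part of the input. Here the dictionary is fixed, and the pins create the admissible positions from the data.

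\section{Conclusions and discussion}\label{sec:concl}

Band exclusion was introduced to keep sparse recovery well conditioned on unresolved grids. We have shown that its width also decides whether the least squares problem can be approximated. Above two RLs, local optimization carried out at all scales comes within a factor $1+o(1)$ of the global minimum in polynomial time. This holds for arbitrary data, and the dynamic range and the refinement factor enter the cost only through their logarithms. Below two RLs, even an exponential factor is out of reach unless $\mathrm P=\mathrm{NP}$.

The results have limits. The polynomial in Theorem \ref{main} has high degree, and BHP is not proposed as a practical replacement for the algorithms of \cite{FL}. We do not know whether polynomial time suffices at $\Delta=2$, or whether the exact minimum can be found efficiently for $\Delta>2$. Only one dimension has been treated.

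Theorem \ref{hard} is a worst-case statement. Its instances have $s$ slightly above $N/2$, an exponentially fine grid and an exponentially large dynamic range, and they use the exact separation constraint. The complexity for $\Delta<2$ remains open when $s\ll N$, when $F$ is fixed, or when the output may be slightly less separated than its competitor. The experiments in \cite{FL} found the largest residuals at separations between $1$ and $1.5$ RLs. This lies inside the hard range, but those objects were random, and our theorem does not explain the observation.

\end{document}
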